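# A Note on Online Kernel Regression With Few Coefficient Revisions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Second-order kernel learners rewrite every coefficient of their predictor in each round, whereas their cheap variants rewrite few or none. We determine what this costs for the square loss with bounded inputs, labels, and competitors. In each round the learner may shrink its predictor by a factor determined by the data, add the new input, and revise at most $k$ old coefficients. It is charged for the unclipped predictor that it held before the input arrived. In a fixed dimension $n$, the minimax regret over $T$ rounds is $\Theta(\ln T)$ if $k\ge n-1$. If $k\le n-2$, it is $\Theta(\sqrt T)$ for deterministic learners. Against an oblivious adversary, randomization lowers this to $\Theta(T^{1/3})$ when $1\le k\le n-2$, and does not help when $k=0$. For the Gaussian kernel on $[0,1]$, the exponents $1/2$ and $1/3$ persist for $1\le k=o(\ln T/\ln\ln T)$, while $O(\ln T/\ln\ln T)$ revisions suffice for regret $O(\ln^2T)$.**

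***Index Terms*— Kernel methods, lower bounds, online learning, randomized algorithms, second-order information.**

## I. Introduction

ONLINE learners that use kernels store their predictor as a combination of past inputs. A basic design choice is how much of this combination to reconsider when a new example arrives.

We study this choice for regression. In round $t$, the learner holds a weight $w_t$ in a real Hilbert space $\mathcal H$. It then receives an input $x_t$ from a subset $\mathcal X$ of the unit ball, together with a label $y_t\in[-1,1]$. It pays $\ell_t(w_t)$, where $\ell_t(w)=(\langle w,x_t\rangle-y_t)^2$. Its regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T\ell_t(w_t)-\min_{\|u\|\le1}\sum_{t=1}^T\ell_t(u).$$

Gradient descent (GD) fixes the coefficient of each input on arrival and has regret $O(\sqrt T)$ [2]. Second-order methods recompute the coefficients. They achieve logarithmic regret in finite dimension [3]–[5] and polylogarithmic regret for the Gaussian kernel [6], [7].

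He *et al.* [1] place many such methods in one framework and kernelize them through a matrix identity. To lower the cost per round, they also propose two simplifications. One keeps only the diagonal of the Gram matrix, and the other adapts a scalar stepsize. Neither ever changes an old coefficient.

Several algorithms lie between these extremes. NORMA shrinks all coefficients by a common factor [8]. Kernel affine projection revises the most recent ones [9]. In classification, double updating [10] and LASVM [11] revise a few selected ones. GD that replays $k$ stored examples per round has the same form.

This paper asks how much of the second-order guarantee any update of this form can retain. Three answers are obtained.

1) If old coefficients never change, GD is already optimal in the plane, including the leading constant. The two simplifications in [1] therefore cannot be tuned to improve on it.
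2) For deterministic learners in a fixed dimension, revisions do not improve the order $\sqrt T$ until they can span the whole space in a single round.
3) Against an oblivious adversary, one *random* revision per round gives regret $O(T^{1/3})$ in a fixed dimension. Further revisions do not improve this order until they reach the same threshold.

Earlier lower bounds address other restrictions. Those for learners confined to the span of the inputs [12] apply equally to first-order and second-order methods. A gap between deterministic and randomized access to stored examples is known for offline finite sums in high dimension [13]. Regret lower bounds are also known for learners limited to a linear minimization oracle [14]. Our lower bounds allow the learner unlimited computation and knowledge of the competitor. We are not aware of an earlier determination of the regret as a function of the number of revisions.

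Section II recalls the relevant updates. Section III defines the class of learners and gives the lower bounds. Section IV presents the randomized algorithm. Section V derives the minimax rates, and Section VI concludes. The proofs are collected in the Appendix.

*Notation:* $\|\cdot\|$ is the Hilbert norm of a vector or the operator norm of a matrix, and $\|\cdot\|_1$ is the $1$-norm. The $i$th entry of $c$ is $c[i]$, $e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. For a matrix $M$, $|M|$ is its entrywise absolute value. $K_t$ is the Gram matrix of $x_1,\dots,x_t$. We assume $T\ge2$ throughout.

## II. Review

### A. Gradient Descent

Let $w_1=0$ and $w_{t+1}=w_t-\eta(\langle w_t,x_t\rangle-y_t)x_t$ with $0<\eta<1$. The analysis of [2] gives, for every $u$,

$$\sum_t\ell_t(w_t)\le\frac1{1-\eta}\sum_t\ell_t(u)+\frac{\|u\|^2}{\eta}.$$

Indeed, if $r$ and $r'$ are the residuals of $w_t$ and $u$, then $\|w_t-u\|^2$ decreases by at least $2\eta r(r-r')-\eta^2r^2\ge\eta(r^2-r'^2/(1-\eta))$. The best competitor has loss at most $T$, so $\eta=1/(1+\sqrt T)$ yields

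$$\mathrm{Regret}_T\le2\sqrt T+1.\tag{1}$$

### B. Second-Order Update and Its Kernelization

For $a>0$, let $A_t=aI+\sum_{\tau\le t}x_\tau x_\tau^\top$. We use the following instance of update (14) in [1], a variant of the online Newton step [5]:

$$v_1=0,\qquad r_t=\langle v_t,x_t\rangle-y_t,\qquad v_{t+1}=v_t-2r_tA_t^{-1}x_t.\tag{2}$$

The identity $(aI+XX^\top)^{-1}X=X(aI+X^\top X)^{-1}$, which is Proposition 14 of [1], expresses the step through the inputs:

$$A_t^{-1}x_t=\frac1a\sum_{\tau\le t}c_t[\tau]x_\tau,\qquad c_t=(I+K_t/a)^{-1}e_t.\tag{3}$$

In general, all $t$ entries of $c_t$ are nonzero.

Put $h_t=\langle x_t,A_t^{-1}x_t\rangle$, so that $h_t\le1/a$. The Woodbury identity gives

$$c_t[t]=1-h_t,\qquad c_t[\tau]=-\langle x_\tau,A_t^{-1}x_t\rangle\quad(\tau<t).\tag{4}$$

By Cramer's rule, $1-h_t=\det(I+K_{t-1}/a)/\det(I+K_t/a)$. Since $h_t\le-\ln(1-h_t)$,

$$\sum_{t=1}^Th_t\le\gamma_T:=\ln\det(I+K_T/a).\tag{5}$$

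## III. Learning With Few Revisions

### A. Framework

A *$k$-revision learner* starts from $w_1=0$. After seeing $(x_t,y_t)$, it sets

$$w_{t+1}=\beta_tw_t+\sum_{\tau\in J_t\cup\{t\}}\Delta_{t,\tau}x_\tau,\tag{6}$$

where $\beta_t\in[0,1]$, $J_t\subseteq\{1,\dots,t-1\}$, $|J_t|\le k$, and the $\Delta_{t,\tau}$ are real. These choices may depend in any way on $T$, $\mathcal X$, and the data seen so far. For a randomized learner, $J_t$ and $\Delta_{t,\tau}$, but not $\beta_t$, may also depend on internal coins.

Let $V_T^{\rm det}(k)$ be the infimum of the worst-case regret over deterministic $k$-revision learners. Let $V_T^{\rm rand}(k)$ be the same quantity for the expected regret of randomized learners. In the latter case the adversary is oblivious, that is, the data sequence is fixed before the coins are tossed.

*Remark 1:* The diagonal update (43) of [1] and Algorithm 4 of [1], started at zero, have $k=0$ and $\beta_t=1$. The unconstrained scalar dual averaging update (13) of [1] has $k=0$ and $\beta_t\le1$.

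*Remark 2:* We have $V_T^{\rm rand}(0)=V_T^{\rm det}(0)$. To see this, take a randomized learner with finite worst-case expected regret. Then $\langle w_t,x\rangle$ is integrable for every $x\in\mathcal X$, and so is $w_t$, which lies in the span of the past inputs. The means $\mathbb Ew_t$ satisfy (6) with $k=0$. By convexity, their loss is at most the expected loss of the learner.

### B. Frozen Coefficients

We start with learners that never change a coefficient. A single sequence defeats all of them, even if they know it in advance. It is a time reversal of the orthogonal adversary of [15]. The proof is in Appendix A.

*Proposition 1:* There are unit vectors $x_1,\dots,x_T\in\mathbb R^2$ with the following property. If all labels equal $1$, then for any real $\alpha_1,\dots,\alpha_T$, the weights $w_t=\sum_{\tau<t}\alpha_\tau x_\tau$ satisfy

$$\mathrm{Regret}_T\ge2\sqrt T-\ln T-2.$$

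This matches (1) up to an additive $\ln T+3$.

### C. General Lower Bounds

To handle revisions, we use inputs that are nearly dependent as a whole, although every small subset is well conditioned.

Let $\rho,\mu>0$. Call $z_1,\dots,z_m\in\mathcal X$ a *$(k,\rho,\mu)$-configuration* if their Gram matrix $K$ has two properties.

1) $\mu$ is an eigenvalue of $K$.
2) Every principal submatrix of $K$ of order at most $k+1$ has least eigenvalue at least $\rho$.

Necessarily $\rho\le1$.

When $\mu$ is much smaller than $\rho$, a competitor along the corresponding eigenvector needs large coefficients that almost cancel. The learner must build them a few at a time, and each partial change is visible in its predictions. An adversary who knows $w_t$ can charge for these disturbances linearly (see Appendix B).

*Proposition 2:* Suppose that $\mathcal X$ contains a $(k,\rho,\mu)$-configuration of size $m$ with $\mu=\rho/(2T)$. Then

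$$V_T^{\rm det}(k)\ge\sqrt{\frac{\rho T}{8m}}.$$

A randomized learner can hide the sign of the disturbances, but it still pays for their square (see Appendix C).

*Proposition 3:* Suppose that $\mathcal X$ contains a $(k,\rho,\mu)$-configuration of size $m$ with $\mu=\frac14(\rho/T)^{4/3}$. Then

$$V_T^{\rm rand}(k)\ge\frac{(\rho^2T)^{1/3}}{2m}.$$

The bound holds even for independent examples from one distribution that is known to the learner.

*Remark 3:* The proof of Proposition 2 is pathwise. It therefore also covers randomized learners whose weight is visible to the adversary. The proof of Proposition 3 also allows $\beta_t$ to be random.

## IV. One Random Revision per Round

### A. Sampled Newton Step

Algorithm 1 runs (2) as an internal computation and makes $w_t$ an unbiased estimate of $v_t$. It has two ingredients.

The first replaces the old part of the step (3) with one sampled term. This is Maurey's empirical method [16]. Random updates were used earlier in kernel learning to limit the support set [17], [18].

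The second is a Kaczmarz-type correction [19] along the new input, which uses no revision. Without it, the sampling errors would accumulate and be charged in every later round. With it, their variance is charged at most once.

---

**Algorithm 1** Sampled Newton Step

**Input:** $a>0$. **Initialize:** $w_1=v_1=0$.

**For** $t=1,\dots,T$:

1. Predict $\langle w_t,x_t\rangle$ and receive $y_t$.
2. Compute $r_t$, $c_t$, and $v_{t+1}$ from (2) and (3). Let $N_t=\sum_{\tau<t}|c_t[\tau]|$.
3. Draw $j<t$ with probability $|c_t[j]|/N_t$, and let $\hat x_t=N_t\,\mathrm{sign}(c_t[j])\,x_j$. If $N_t=0$, let $\hat x_t=0$.
4. Set $w_{t+1}=w_t-\langle w_t-v_t,x_t\rangle x_t-\dfrac{2r_t}{a}\big(c_t[t]x_t+\hat x_t\big)$.

---

This is a $1$-revision learner with $\beta_t=1$, and it uses only inner products of inputs.

### B. Regret Analysis

We first bound the regret of $v_t$. The argument is that of [5], with part of the curvature kept in reserve so that no projection is needed (see Appendix D).

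*Proposition 4:* Let $\|u\|\le1$ and $d_t=\langle v_t-u,x_t\rangle$. Then

$$\sum_{t=1}^T\big(\ell_t(v_t)-\ell_t(u)\big)\le\frac a2+\sum_{t=1}^T\Big(2h_tr_t^2-\frac12d_t^2\Big).\tag{7}$$

For $a\ge8$, the right-hand side is at most $a/2+16\gamma_T$.

The sampling variance is governed by $N_t$. The next lemma bounds it without any assumption on the conditioning of the inputs (see Appendix E). Its second bound is what removes all logarithmic factors in a fixed dimension.

*Lemma 1:* We have $N_t^2\le Th_t$ for every $t\le T$. Moreover, if $K_T$ has rank at most $n$, then

$$\sum_{t=1}^TN_t^2\le T\min\{\gamma_T,9^n\}.$$

Together these give the guarantee for Algorithm 1, proved in Appendix F.

*Proposition 5:* Let $a\ge16$ and $a^3\ge32T$. On every fixed data sequence for which $K_T$ has rank at most $n$, Algorithm 1 satisfies

$$\mathbb E\,\mathrm{Regret}_T\le\frac a2+16\gamma_T+\frac{32T}{a^2}\min\{\gamma_T,9^n\}.\tag{8}$$

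One can always take $n=T$, so (8) applies to every kernel bounded by one.

## V. Minimax Rates

### A. Finite Dimension

The preceding bounds determine the order in $T$ for every pair $(n,k)$. Table I summarizes the result, and Appendix G contains the proof.

**TABLE I. Minimax regret on the unit ball of $\mathbb R^n$, for fixed $n$ and $k$**

| Old coefficients revised per round | Deterministic | Randomized, oblivious adversary |
|---|---|---|
| $k=0$, with $n\ge2$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| $1\le k\le n-2$ | $\Theta(\sqrt T)$ | $\Theta(T^{1/3})$ |
| $k\ge n-1$ | $\Theta(\ln T)$ | $\Theta(\ln T)$ |

*Proposition 6:* Let $\mathcal X$ be the unit ball of $\mathbb R^n$, and let $C=\min\{9^n,n\ln(1+T)\}$.

1) If $k\le n-2$, then
$$\frac{\sqrt{T/8}}{k+2}\le V_T^{\rm det}(k)\le2\sqrt T+1.$$
For $k=0$, the same bounds hold for $V_T^{\rm rand}(0)$.

2) If $1\le k\le n-2$, then
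$$\frac{T^{1/3}}{2(k+2)^{5/3}}\le V_T^{\rm rand}(k)\le9(CT)^{1/3}+16n\ln(1+T).$$

3) If $k\ge n-1$, then
$$\frac23\ln\frac{T+2}2\le V_T^{\rm rand}(k)\le V_T^{\rm det}(k)\le8+16n\ln(1+T).$$

Part 3) is the classical unrestricted rate [3]. It is included to show that the threshold in parts 1) and 2) is exact.

### B. Gaussian Kernel

The configurations of Section III-C also occur for the Gaussian kernel, where equally spaced points suffice (see Appendix H).

*Proposition 7:* Let $\mathcal X$ be the image of $[0,1]$ under the feature map of the kernel $e^{-(s-s')^2/2}$. Let $k$ depend on $T$, and let $T\to\infty$.

1) If $k=o(\ln T/\ln\ln T)$, then $V_T^{\rm det}(k)=T^{1/2+o(1)}$.
2) If in addition $k\ge1$, then $V_T^{\rm rand}(k)=T^{1/3+o(1)}$.
3) If $k!\ge T^5$, then $V_T^{\rm det}(k)=O(\ln^2T)$.

The condition in part 3) is met by $k=(5+o(1))\ln T/\ln\ln T$. Hence $\ln T/\ln\ln T$ is the exact order of the number of revisions per round needed for polylogarithmic regret.

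### C. Scope

The lower bounds concern the loss of $w_t$ itself, under the cap (6) in every round. They do not cover clipped predictions or weights that depend on the next input. They also do not cover momentum, averaging, or occasional full refits, all of which can change many coefficients at once.

Algorithm 1 shows what the update form (6) permits. It does not save arithmetic, because it computes the full vector $c_t$ before sampling from it.

## VI. Conclusion

For the square loss, a kernel learner with frozen coefficients cannot improve on the leading term of GD's worst-case regret, even in the plane. In a fixed dimension, deterministic revisions leave the order unchanged until they span the space. Below that threshold, one random revision per round attains $T^{1/3}$ against an oblivious adversary, and this order is optimal.

Two questions remain open. Our upper and lower bounds differ in their dependence on $n$ and $k$. We also do not know whether the rate $T^{1/3}$ can be reached in the form (6) without computing a second-order step.

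## Appendix

### A. Proof of Proposition 1

*Proof:* Let $b_1=\theta_1$ be a unit vector. For $j\ge1$, obtain $b_{j+1}$ by rotating $\theta_j/\|\theta_j\|$ through the angle $(-1)^j\pi/2$, and set $\theta_{j+1}=\theta_j+b_{j+1}$. Then $\|\theta_j\|=\sqrt j$, and the polar angles of the $\theta_j$ satisfy

$$\varphi_{j+1}=\varphi_j+(-1)^j\arctan(j^{-1/2}).$$

By the alternating series test, they converge to some $\varphi$ with $|\varphi-\varphi_j|\le\arctan(j^{-1/2})$. Let $u$ be the unit vector with angle $\varphi$. Then $\langle u,b_j\rangle^2\le1/j$ for all $j$, and

$$\langle u,\theta_T\rangle\ge\frac{T}{\sqrt{T+1}}\ge\sqrt T-\frac12.$$

Set $x_t=b_{T+1-t}$. For $\tau<T$, the vector $\sum_{t>\tau}x_t=\theta_{T-\tau}$ is orthogonal to $x_\tau$. Hence

$$\sum_t\langle w_t,x_t\rangle=\sum_{\tau<T}\alpha_\tau\langle x_\tau,\theta_{T-\tau}\rangle=0,$$

and the learner's loss is at least $T$. The loss of $u$ is

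$$T-2\langle u,\theta_T\rangle+\sum_{j\le T}\langle u,b_j\rangle^2\le T-2\sqrt T+2+\ln T.\qquad\blacksquare$$

### B. Proof of Proposition 2

*Proof:* We first derive two relations that are also used in Appendix C. Let $q$ be a unit vector with $Kq=\mu q$, and put $u=\mu^{-1/2}\sum_iq[i]z_i$. Then $\|u\|=1$ and $\langle u,z_i\rangle=\sqrt\mu\,q[i]$.

The inputs will be $x_t=z_{i_t}$. Collecting the coefficients in (6) by index, write $w_t=\sum_i\alpha_t[i]z_i$. Here $\alpha_1=0$, and $\Delta_t=\alpha_{t+1}-\beta_t\alpha_t$ has at most $k+1$ nonzero entries.

Let $p_t=K\alpha_t$ be the vector of predictions on $z_1,\dots,z_m$, and let $\sigma_t=q^\top\alpha_t$. The sparsity of $\Delta_t$ gives

$$\rho\|\Delta_t\|^2\le\Delta_t^\top K\Delta_t\le\|\Delta_t\|\,\|K\Delta_t\|.$$

Since $q^\top\Delta_t\le\|\Delta_t\|$ and $K\Delta_t=p_{t+1}-\beta_tp_t$, we obtain

$$q^\top p_t=\mu\sigma_t,\qquad\rho\sigma_{t+1}\le\beta_t\rho\sigma_t+\|p_{t+1}-\beta_tp_t\|.\tag{9}$$

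Now let $D_t=\|p_t-\sqrt\mu\,q\|$ and $D=\sum_{t\le T}D_t$. The adversary picks $i_t$ so that $d=\langle w_t-u,z_{i_t}\rangle$ has $|d|\ge D_t/\sqrt m$, and sets $y_t=-\mathrm{sign}(d)$. For a deterministic learner, this defines a fixed sequence. As $\mu\le1/4$,

$$\ell_t(w_t)-\ell_t(u)=d^2+2d(\langle u,x_t\rangle-y_t)\ge2|d|(1-\sqrt\mu)\ge|d|.$$

Thus $\mathrm{Regret}_T\ge D/\sqrt m$.

It remains to bound $D$ from below. We have $\|p_{t+1}-\beta_tp_t\|\le D_{t+1}+D_t+(1-\beta_t)\sqrt\mu$, so (9) implies

$$\rho\sigma_{t+1}-\sqrt\mu\le\beta_t(\rho\sigma_t-\sqrt\mu)+D_t+D_{t+1}.$$

Because $\sigma_1=0$ and $\beta_t\in[0,1]$, induction gives $\rho\sigma_t-\sqrt\mu\le\sum_{\tau<t}(D_\tau+D_{\tau+1})$. Since $D_1=\sqrt\mu$, it follows that $\rho\sigma_t\le2D$ for $t\le T$. Therefore

$$D_t\ge q^\top(\sqrt\mu\,q-p_t)=\sqrt\mu-\mu\sigma_t\ge\sqrt\mu-\frac{2\mu D}{\rho}=\sqrt\mu-\frac DT.$$

Summing over $t$ gives $D\ge T\sqrt\mu/2=\sqrt{\rho T/8}$. $\blacksquare$

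### C. Proof of Proposition 3

*Proof:* Use $q$, $u$, $p_t$, and $\sigma_t$ from Appendix B. Draw the indices $i_t$ independently and uniformly, and set $x_t=z_{i_t}$ and $y_t=q[i_t]$.

Given the past, the learner's expected loss is $\|p_t-q\|^2/m$, and that of $u$ is $(1-\sqrt\mu)^2/m$. By the first relation in (9),

$$m\,\mathbb E\,\mathrm{Regret}_T\ge(2\sqrt\mu-\mu)T+\mathbb E\sum_{t=1}^T\big(\|p_t\|^2-2\mu\sigma_t\big).$$

The second relation in (9) and induction give $\rho\sigma_t\le2\sum_{\tau\le T}\|p_\tau\|$ for $t\le T$. Hence, on every sample path,

$$\sum_{t=1}^T\big(\|p_t\|^2-2\mu\sigma_t\big)\ge\sum_{t=1}^T\Big(\|p_t\|^2-\frac{4\mu T}\rho\|p_t\|\Big)\ge-\frac{4\mu^2T^3}{\rho^2}.$$

For the given $\mu$, we have $4\mu^2T^3/\rho^2=T\sqrt\mu/2$ and $\mu\le\sqrt\mu/2$. Thus

$$m\,\mathbb E\,\mathrm{Regret}_T\ge T\sqrt\mu=\tfrac12(\rho^2T)^{1/3}.$$

The data are independent of the learner's coins, so some fixed sequence attains at least this expected regret. $\blacksquare$

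### D. Proof of Proposition 4

*Proof:* Let $\Phi_t=\langle v_t-u,A_{t-1}(v_t-u)\rangle$, so that $\Phi_1\le a$. By (2),

$$\Phi_{t+1}=\Phi_t+d_t^2-4r_td_t+4h_tr_t^2.$$

Consequently,

$$\ell_t(v_t)-\ell_t(u)=2r_td_t-d_t^2=\tfrac12(\Phi_t-\Phi_{t+1})+2h_tr_t^2-\tfrac12d_t^2.$$

Summation proves (7).

Next, $|r_t-d_t|=|\langle u,x_t\rangle-y_t|\le2$, so $r_t^2\le2d_t^2+8$. It follows that

$$\omega r_t^2-\tfrac12d_t^2\le8\omega\qquad\text{for }0\le\omega\le\tfrac14.\tag{10}$$

For $a\ge8$, apply (10) with $\omega=2h_t$, and then use (5). $\blacksquare$

### E. Proof of Lemma 1

*Proof:* By (4), the Cauchy–Schwarz inequality, and $\sum_{\tau<t}x_\tau x_\tau^\top\preceq A_t$,

$$N_t^2\le T\sum_{\tau<t}\langle x_\tau,A_t^{-1}x_t\rangle^2\le Th_t.$$

With (5), this gives $\sum_tN_t^2\le T\gamma_T$.

For the other bound, let $I+K_T/a=LL^\top$ be the Cholesky factorization. Since $LL^\top\succeq I$, we have $\|L^{-1}\|\le1$. In particular, the diagonal entries of $L^{-1}$ lie in $(0,1]$.

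The leading block of $L$ of order $t$ is the Cholesky factor of $I+K_t/a$. Hence $c_t$, padded with zeros, is row $t$ of $L^{-1}$ multiplied by $(L^{-1})_{tt}$. This gives

$$\sum_tN_t^2\le\sum_t\|c_t\|_1^2\le\big\||L^{-1}|\mathbf 1\big\|^2\le T\,\big\||L^{-1}|\big\|^2.$$

It suffices to show that $\||L^{-1}|\|\le3^n$ whenever $LL^\top$ is the identity plus $n$ matrices of the form $bb^\top$.

First let $LL^\top=I+bb^\top$. Conjugation by a diagonal sign matrix leaves $|L^{-1}|$ unchanged, so we may assume that $b$ has nonnegative entries. By the Sherman–Morrison formula, the inverse of each leading block of $I+bb^\top$ has nonpositive off-diagonal entries. By the description of the rows above, so does $L^{-1}$. Thus

$$|L^{-1}|=2\,\mathrm{diag}(L^{-1})-L^{-1},$$

which has norm at most $3$.

For general $n$, we use the product form of the Cholesky factor [20]. We have $LL^\top+bb^\top=(L\tilde L)(L\tilde L)^\top$, where $\tilde L$ is the Cholesky factor of $I+(L^{-1}b)(L^{-1}b)^\top$. Entrywise,

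$$|(L\tilde L)^{-1}|\le|\tilde L^{-1}|\,|L^{-1}|.$$

The operator norm is monotone on entrywise nonnegative matrices. Each added term therefore multiplies the bound by at most $3$. $\blacksquare$

### F. Proof of Proposition 5

*Proof:* Fix the data and a best competitor $u$. Then $v_t$, $r_t$, and $c_t$ are not random. Let $\delta_t=w_t-v_t$. Since $\mathbb E\hat x_t=\sum_{\tau<t}c_t[\tau]x_\tau$, (2) and (3) give

$$\delta_{t+1}=(I-x_tx_t^\top)\delta_t+\xi_t,\qquad\xi_t=-\frac{2r_t}a(\hat x_t-\mathbb E\hat x_t).$$

The vector $\xi_t$ is centered and independent of $\delta_t$, and $\mathbb E\|\xi_t\|^2\le4r_t^2N_t^2/a^2$. As $\delta_1=0$, we have $\mathbb E\delta_t=0$ for all $t$. Hence

$$\mathbb E\,\ell_t(w_t)=\ell_t(v_t)+\mathbb E\langle\delta_t,x_t\rangle^2.$$

Because $\|x_t\|\le1$, we also have

$$\mathbb E\|\delta_{t+1}\|^2\le\mathbb E\|\delta_t\|^2-\mathbb E\langle\delta_t,x_t\rangle^2+\mathbb E\|\xi_t\|^2.$$

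Summing shows that $\sum_t\mathbb E\langle\delta_t,x_t\rangle^2\le\sum_t\mathbb E\|\xi_t\|^2$. Together with (7),

$$\mathbb E\,\mathrm{Regret}_T\le\frac a2+\sum_t\Big(\omega_tr_t^2-\frac12d_t^2\Big),\qquad\omega_t=2h_t+\frac{4N_t^2}{a^2}.$$

By Lemma 1 and $h_t\le1/a$, we have $\omega_t\le2/a+4T/a^3\le1/4$. Inequality (10) then bounds the sum by $8\sum_t\omega_t$. Now (5) and Lemma 1 give (8). $\blacksquare$

### G. Proof of Proposition 6

*Proof:* Suppose that $k\le n-2$, and put $m=k+2$. For $0<\mu\le1$, let

$$K=I-\frac{1-\mu}m\mathbf 1\mathbf 1^\top\in\mathbb R^{m\times m}.$$

This matrix is positive definite and has diagonal entries at most one. It is therefore the Gram matrix of $m$ points of $\mathcal X$. It has the eigenvalue $\mu$. A principal submatrix of order $j\le m-1$ has least eigenvalue $1-(1-\mu)j/m\ge1/m$. Propositions 2 and 3 with $\rho=1/m$ give the lower bounds in parts 1) and 2).

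The rest of part 1) follows from (1) and Remark 2. For $a\ge1$, we have $\gamma_T\le n\ln(1+T)$. The upper bound in part 2) is then (8) with $a=16(CT)^{1/3}$.

Now suppose that $k\ge n-1$. If $x_t=0$, update (2) does not move. Otherwise, the span of $x_1,\dots,x_t$ has a basis consisting of $x_t$ and at most $n-1$ older inputs. By (3), update (2) is thus a $k$-revision learner. Proposition 4 with $a=16$ gives the upper bound in part 3).

The lower bound is the Bayesian argument of [3]. Let $x_t=e_1$, draw $b$ uniformly from $[-1,1]$, and draw independent labels in $\{-1,1\}$ with mean $b$. In round $t$, the expected excess loss over $u=be_1$ is at least the expected posterior variance of $b$, which equals $2/(3(t+1))$. Summing over $t$ finishes the proof. $\blacksquare$

### H. Proof of Proposition 7

*Proof:* We use the feature map $\phi(s)=(e^{-s^2/2}s^l/\sqrt{l!})_{l\ge0}$. Let $P_j$ project onto its first $j$ coordinates. Since $(j+l)!\ge j!\,l!$,

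$$\|(I-P_j)\phi(s)\|^2\le s^{2j}/j!.\tag{11}$$

*Upper bounds in parts 1) and 2).* The deterministic bound is (1). For the randomized bound, let $K'$ be the Gram matrix of the vectors $P_jx_t$. For $a\ge1$, concavity of $\ln\det$ and (11) give

$$\gamma_T\le\ln\det(I+K')+\mathrm{Tr}(K_T-K')\le j\ln(1+T)+T/j!.$$

Taking $j=\lceil\log_2T\rceil+1$ shows that $\gamma_T=O(\ln^2T)$. For large $T$, Proposition 5 with $a=16(T\ln^2T)^{1/3}$ gives $V_T^{\rm rand}(1)=O((T\ln^2T)^{1/3})$.

*Lower bounds in parts 1) and 2).* Let $m\ge2$ and $0<\epsilon\le1/m$. Let $K(\epsilon)$ be the Gram matrix of the points $s_i=i\epsilon$ for $1\le i\le m$.

Take any $j$ of these points, and let $Q_i$ be their Lagrange polynomials. The coefficients of each $Q_i$ have $1$-norm at most $(2/\epsilon)^{j-1}$. Hence there is a vector $f_i$ with

$$\langle f_i,\phi(s)\rangle=e^{(s_i^2-s^2)/2}Q_i(s),\qquad\|f_i\|^2\le e\,(j-1)!\,(2/\epsilon)^{2(j-1)}.$$

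If $\alpha$ is supported on the chosen points, then $\alpha[i]=\langle f_i,\sum_l\alpha[l]\phi(s_l)\rangle$ at each of them. Using $4j\le m^3\le\epsilon^{-3}$, we obtain

$$\|\alpha\|^2\le(4j/\epsilon^2)^j\,\alpha^\top K(\epsilon)\alpha\le\epsilon^{-5j}\,\alpha^\top K(\epsilon)\alpha.\tag{12}$$

In the other direction, some unit vector $\alpha\in\mathbb R^m$ satisfies $\sum_i\alpha[i]P_{m-1}\phi(s_i)=0$. By (11) and the Cauchy–Schwarz inequality,

$$\lambda_{\min}(K(\epsilon))\le\frac{m\,(m\epsilon)^{2(m-1)}}{(m-1)!}\le2(m\epsilon)^{2(m-1)}.\tag{13}$$

Let $T$ be large and $m=\lfloor\ln T/(10\ln\ln T)\rfloor$. At $\epsilon=1/m$, (12) gives $\lambda_{\min}\ge m^{-5m}\ge T^{-1/2}$. At $\epsilon=(\ln T)^{-13}$, (13) gives $\lambda_{\min}\le2(\ln T)^{-24(m-1)}\le T^{-2}$.

By continuity, every $\mu\in[T^{-2},T^{-1/2}]$ is the least eigenvalue of $K(\epsilon)$ for some $\epsilon$ between these two values. By (12), the corresponding points form a $(k,\rho,\mu)$-configuration with

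$$\rho=(\ln T)^{-65(k+1)}=T^{-o(1)}.$$

Propositions 2 and 3 require $\mu=T^{-1+o(1)}$ and $\mu=T^{-4/3+o(1)}$, respectively. Both values are available. Since $m=T^{o(1)}$, the lower bounds follow.

*Part 3).* Run (2) with $a=16$. The vector $\sum_{\tau<t}c_t[\tau]P_kx_\tau$ lies in $\mathbb R^k$. Minimizing the $1$-norm of its coefficients is a linear program. A basic optimal solution $c_t'$ has at most $k$ nonzero entries and satisfies $\|c_t'\|_1\le N_t$. Define the deterministic $k$-revision learner

$$w_{t+1}=w_t-\frac{2r_t}a\Big(c_t[t]x_t+\sum_{\tau<t}c_t'[\tau]x_\tau\Big).$$

By (11), its step differs from that of $v_t$ by at most $|r_t|N_t/(4\sqrt{k!})$ in norm.

We have $\gamma_T\le\mathrm{Tr}(K_T)/a\le T/16$. Proposition 4 with $u=0$ therefore gives $\sum_tr_t^2\le10T$, and Lemma 1 gives $\sum_tN_t^2\le T^2/16$. By the Cauchy–Schwarz inequality,

$$\|w_t-v_t\|\le T^{3/2}/\sqrt{k!}\le1/T.$$

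The total loss of $w_t$ thus exceeds that of $v_t$ by at most $\sum_t(2|r_t|/T+T^{-2})\le8$. By Proposition 4, the regret is at most $16+16\gamma_T=O(\ln^2T)$. $\blacksquare$
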